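\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\Nil}{\mathcal{N}_i^{\mathcal{L}}}
\newcommand{\Nim}{\mathcal{N}_i^{\mathcal{M}}}
\newcommand{\xl}{x_{\mathcal{L}}}
\newcommand{\barw}{\overline{W}_{\mathcal{L}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof and a Correction of the Deviation Bound for Resilient
Consensus under Intermittent Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ayd\i n, Akg\"un, Gil, and Nedi\'c on how far
intermittent attackers can move a trust-based consensus from its nominal value.
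In their model the legitimate agents form a connected graph, and trust
observations are independent and identically distributed over time on each link.
We show that the theorem is false as stated, already for three agents. With one
exponential rate corrected, we prove it under its original hypotheses and with
all other constants unchanged. The proof consists of Hoeffding's inequality, a
union bound, and a distinction between two cases. It also bounds the probability
that the deviation is nonzero. The same proof gives the original, uncorrected
bound under either of two explicit conditions on the observation window, one of
which holds for all sufficiently long windows. When the threshold coefficient is
at most $1/2$ and different links may be dependent, the other condition is best
possible.
\end{abstract}

\section{Introduction}

This paper concerns agents that average their values over a fixed undirected
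graph while some of their neighbors are faulty or malicious. Each transmission
comes with a random trust observation, such as those extracted from wireless
signals in \cite{gil}. The legitimate agents collect observations during a window
of length $T_0$, and afterwards average only over the neighbors they currently
trust. The question is how far their limit can be from the nominal value, which
they would reach without attackers.

Yemini, Nedi\'c, Goldsmith, and Gil \cite{yemini} bounded this deviation when a
known constant separates legitimate from malicious mean trust. Intermittent
attackers need not respect such a constant. Ayd\i n, Akg\"un, Gil, and Nedi\'c
\cite{aydin} therefore compare every neighbor with the most trusted one, using a
growing threshold $\xi(t+1)^\gamma$. Their main result \cite[Theorem~1]{aydin} is
an explicit deviation bound for $T_0>(\xi/\lambda)^{1/(1-\gamma)}$, where
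$\lambda$ is the smallest gap between legitimate and malicious mean trust.

The argument in \cite{aydin} follows that of \cite{yemini}. It estimates two
kinds of classification error and splits the state into a legitimate and a
malicious contribution. Each contribution is then bounded through products of
random substochastic matrices, monotone convergence, and Markov's inequality. The
first also needs a matrix perturbation lemma from \cite{yemini}. The later
analyses known to us, for dependent attacks \cite{akgun} and for
confidence-weighted protocols \cite{ballotta1,ballotta2}, start from the same
splitting.

We do not split the state. If no neighbor is misclassified once the updates
begin, the deviation is zero, and in any case it is at most the length of the
interval of admissible values. These two facts reduce the theorem to one
probability estimate, which handles both kinds of error together.

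The ingredients are known. Hoeffding's inequality with a union bound over links
and times, and the fact that correct classification gives the nominal weights,
are used in \cite{yemini,aydin,yemini2}. In particular, the proof of
\cite[Lemma~7]{aydin} ends by bounding the expected error of the legitimate
contribution through the misclassification probability. Arguing deterministically
on the event that all sample means are accurate is the ``clean event'' method of
bandit analysis \cite[Ch.~1]{slivkins}. Our point is that nothing else is needed.

The statement in \cite{aydin} does need a repair. Lemma~2 there has
$(\lambda(t+1)+\xi(t+1)^\gamma)^2$ in an exponent, whereas its proof gives
$(\lambda(t+1)-\xi(t+1)^\gamma)^2$. Lemmas~6 and~8 then use the decay
$\exp(-r^2(t+1)/2)$ with $r=\xi\lambda$, and the resulting theorem is false. Our
results are the following.
\begin{enumerate}
\item Under the hypotheses of \cite{aydin}, we prove the deviation bound with
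$r=\lambda-\xi T_0^{\gamma-1}$ in place of $r=\xi\lambda$. We also prove it with
$r=\xi\lambda$ under either of two additional conditions on $T_0$
(Theorem~\ref{thm}).
\item We disprove the uncorrected statement for every choice of the algorithm's
parameters, with mutually independent observations
(Proposition~\ref{prop:false}).
\item Allowing dependence between links, we show that for $\xi\le1/2$ the first
of our two conditions is best possible (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Consensus Dynamics with Trust Observations}

\subsection{Notation}
We write $|\cdot|$ for absolute value and cardinality, and $\mathbf 1$ for the
all-ones vector. The upper incomplete gamma function is
$\Gamma(s,y)=\int_y^\infty v^{s-1}e^{-v}\,dv$.

\subsection{Legitimate and Malicious Agents}
We recall the model of \cite{aydin}. The vertices of a fixed undirected graph are
partitioned into a set $\cL$ of $L$ legitimate agents and a set $\cM$ of $M$
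malicious agents. We take $L\ge2$ and $M\ge1$. Both are implicit in \cite{aydin},
where every legitimate agent has a legitimate neighbor and $\lambda$ is a minimum
over $\cM$.

For $i\in\cL$, let $\Ni$ be its set of neighbors, and put $\Nil=\Ni\cap\cL$ and
$\Nim=\Ni\cap\cM$. A \emph{link} is an ordered pair $(i,j)$ with $i\in\cL$ and
$j\in\Ni$. It is \emph{legitimate} if $j\in\cL$. At each time $t=0,1,\dots$,
every agent holds a value $x_i(t)\in[-\eta,\eta]$, where $\eta>0$. Malicious
values are otherwise arbitrary. The vector of legitimate values is $\xl(t)$. Each
link carries a trust observation $\alpha_{ij}(t)\in[0,1]$.

\begin{assumption}\label{as}
(i) The mean of $\alpha_{ij}(t)$ is $d$ if $j\in\cL$, and is $c_j<d$ if
$j\in\cM$. (ii) For each link $(i,j)$, the sequence
$(\alpha_{ij}(t))_{t\ge0}$ is independent and identically distributed. (iii) The
subgraph induced by $\cL$ is connected.
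\end{assumption}

We set $\lambda=\min_{m\in\cM}(d-c_m)>0$. No independence between different links
is assumed.

\subsection{Trusted Neighborhoods and Updates}
Fix $\xi>0$, $\gamma\in(1/2,1)$, and $\kappa>0$. Agent $i\in\cL$ forms the
aggregates $\beta_{ij}(t)=\sum_{k=0}^t(\alpha_{ij}(k)-1/2)$ and trusts the set
\[
\Ni(t)=\Big\{j\in\Ni:\max_{k\in\Ni}\beta_{ik}(t)-\beta_{ij}(t)
\le\xi(t+1)^\gamma\Big\}.
\]
Given an integer $T_0\ge1$, it keeps $x_i(t)=x_i(0)$ for $t<T_0$. For
$t\ge T_0-1$ it takes the convex combination
\begin{equation}\label{eq:update}
x_i(t+1)=x_i(t)+\sum_{j\in\Ni(t)}
\frac{x_j(t)-x_i(t)}{\max\{|\Ni(t)|+1,\kappa\}}.
\end{equation}

When $\Ni(t)=\Nil$ for all $i\in\cL$, this update reads $\xl(t+1)=\barw\xl(t)$
for a fixed stochastic matrix $\barw$, the \emph{nominal matrix}.\footnote{Its
diagonal entries are $1-|\Nil|/\max\{|\Nil|+1,\kappa\}$, as in
\cite{yemini,akgun}. The numerator $|\Nil|$ is misprinted as $1$ in
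\cite{aydin}.} This matrix has a positive diagonal and is irreducible by
Assumption~\ref{as}(iii). The Perron--Frobenius theorem therefore gives a
stochastic vector $\nu$ with
\begin{equation}\label{eq:pf}
\lim_{t\to\infty}\barw^{\,t}=\mathbf 1\nu^T.
\end{equation}
The \emph{deviation} from the nominal value $\nu^T\xl(0)$ is
\[
D=\max_{i\in\cL}\,\limsup_{t\to\infty}|x_i(t)-\nu^T\xl(0)|.
\]

\section{Analysis of the Dynamics}

\subsection{Correct Classification and Convergence}
Define
\[
\theta=\frac{\xi T_0^\gamma}{\lambda T_0},\qquad
\rho=(1-\theta)\lambda=\lambda-\xi T_0^{\gamma-1}.
\]
Thus $\theta$ is the fraction of the expected trust gap that the threshold uses
up at the first update, and $\rho$ is the remaining gap per observation. The
hypothesis $T_0>(\xi/\lambda)^{1/(1-\gamma)}$ says exactly that $\theta<1$. The
bounds involve two tails. For $r>0$, let
\[
G(r)=\sum_{n\ge T_0}e^{-r^2n/2}=\frac{e^{-r^2T_0/2}}{1-e^{-r^2/2}},
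\]
and, with $s=1/(2\gamma-1)$, let
\begin{align*}
H&=\int_{T_0-1}^\infty e^{-\xi^2v^{2\gamma-1}/2}\,dv\\
&=s\,(2/\xi^2)^s\,\Gamma\big(s,\xi^2(T_0-1)^{2\gamma-1}/2\big).
\end{align*}
Since the integrand is decreasing,
\begin{equation}\label{eq:H}
\sum_{n\ge T_0}e^{-\xi^2n^{2\gamma-1}/2}\le H.
\end{equation}

We use Hoeffding's inequality \cite{hoeffding}: if $S$ is a sum of $n$
independent random variables, each confined to an interval of length one, then
for $a>0$,
\begin{equation}\label{eq:hoef}
\Prob(|S-\Ex S|\ge a/2)\le2e^{-a^2/(2n)}.
\end{equation}

\begin{lemma}\label{lem}
Let Assumption~\ref{as} hold and let $\theta<1$. Let $E$ be the event that
$\Ni(t)=\Nil$ for all $i\in\cL$ and all $t\ge T_0-1$. Then $\Prob(E)\ge1-p$,
where
\begin{equation}\label{eq:p}
p=2L^2M\,G(\rho)+2L(L-1)H.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n=t+1\ge T_0$, write $\beta_{ij}$ for $\beta_{ij}(t)$, and suppose that
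\begin{equation}\label{eq:clean}
\begin{aligned}
|\beta_{ij}-\Ex\beta_{ij}|&<\rho n/2&&\text{on all links},\\
|\beta_{ij}-\Ex\beta_{ij}|&<\xi n^\gamma/2&&\text{on legitimate links}.
\end{aligned}
\end{equation}
Then, for $i\in\cL$, $l,l'\in\Nil$, and $m\in\Nim$,
\begin{align*}
|\beta_{il}-\beta_{il'}|&<\xi n^\gamma,\\
\beta_{il}-\beta_{im}&>\lambda n-\rho n=\xi T_0^{\gamma-1}n\ge\xi n^\gamma.
\end{align*}
As $\Nil\ne\emptyset$, the largest aggregate of agent $i$ belongs to a legitimate
neighbor. All legitimate neighbors are within $\xi n^\gamma$ of it, and no
malicious neighbor is. Hence $\Ni(t)=\Nil$.

There are at most $L(L-1+M)\le L^2M$ links, of which at most $L(L-1)$ are
legitimate. By \eqref{eq:hoef}, condition \eqref{eq:clean} fails with probability
at most
\[
2L^2Me^{-\rho^2n/2}+2L(L-1)e^{-\xi^2n^{2\gamma-1}/2}.
\]
Sum over $n\ge T_0$ and use \eqref{eq:H}.
\end{proof}

Almost sure consensus \cite[Corollary~1]{aydin} follows at once, although the
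deviation bound will not need it.

\begin{corollary}
Under Assumption~\ref{as}, for any start time, $\xl(t)$ converges almost surely
to a random multiple of $\mathbf 1$.
\end{corollary}

\begin{proof}
The sets $\Ni(t)$ do not depend on the start time, and $p\to0$ as
$T_0\to\infty$. So almost surely they are all correct from some time on. From
then on the updates are nominal, and \eqref{eq:pf} applies.
\end{proof}

\subsection{Deviation from the Nominal Value}
For $r>0$ and $\delta>0$, put
\begin{align*}
g_{\cL}(r)&=LM(L+1)\,G(r)+L^3H,\\
g_{\cM}(r)&=LM\,G(r),\\
\Delta(r)&=\frac{4\eta}{\delta}\,g_{\cL}(r)
+\frac{2\eta}{\kappa\delta}\,g_{\cM}(r),
\end{align*}
and consider the inequality
\begin{equation}\label{eq:main}
\Prob\big(D<\Delta(r)\big)\ge1-\delta.
\end{equation}
The quantity $\Delta_{\max}(T_0,\delta)$ of \cite{aydin} is exactly
$\Delta(\xi\lambda)$. Theorem~1 of that paper asserts \eqref{eq:main} with
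$r=\xi\lambda$ whenever $\theta<1$. The corrected statement is as follows.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and let $\xi,\kappa,\delta>0$,
$\gamma\in(1/2,1)$, and $T_0>(\xi/\lambda)^{1/(1-\gamma)}$. Then
$\Prob(D=0)\ge1-p$, with $p$ as in \eqref{eq:p}, and \eqref{eq:main} holds with
$r=\rho$. It also holds with $r=\xi\lambda$ if
\[
\text{(a) }\ \theta\le1-\xi\quad\text{or}\quad
\text{(b) }\ (1-2\theta)\lambda^2T_0\ge2\ln M.
\]
\end{theorem}

\begin{proof}
On the event $E$ every update is nominal, so $D=0$ by \eqref{eq:pf}. Thus
$\Prob(D=0)\ge1-p$. Moreover, $D\le2\eta$ always, since $x_i(t)$ and
$\nu^T\xl(0)$ lie in $[-\eta,\eta]$.

Let $r$ satisfy $p\le2g_{\cL}(r)$, so that $\Delta(r)\ge2\eta p/\delta>0$. If
$p\le\delta$, then $D=0<\Delta(r)$ with probability at least $1-\delta$. If
$p>\delta$, then $D\le2\eta<\Delta(r)$ surely. In both cases \eqref{eq:main}
holds. Comparing coefficients gives $p\le2g_{\cL}(\rho)$, which settles $r=\rho$.

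It remains to check $p\le2g_{\cL}(\xi\lambda)$ under (a) or (b). Under (a) we
have $\rho\ge\xi\lambda$, and $g_{\cL}$ is decreasing. Under (b) we have
$\theta\le1/2$. For $n\ge T_0$, the inequality
$\xi n^{\gamma-1}\le\theta\lambda$ then gives
\[
\rho^2n-\xi^2n^{2\gamma-1}\ge(1-2\theta)\lambda^2n\ge2\ln M.
\]
Hence $MG(\rho)\le H$ by \eqref{eq:H}, and
\[
p\le2(2L^2-L)H\le2L^3H\le2g_{\cL}(\xi\lambda).\qedhere
\]
\end{proof}

For any fixed system, (b) holds for all sufficiently large $T_0$, since
$\theta\to0$. For $\xi<1$, condition (a) lengthens the minimum window of
\cite{aydin} by the factor $(1-\xi)^{-1/(1-\gamma)}$, whatever the network. For
the parameters $\xi=0.15$ and $\gamma=0.7$ used in the experiments there, this
factor is below $1.72$.

\section{Counterexamples}

This section shows that the correction cannot be avoided. It plays no part in the
proof of Theorem~\ref{thm}. Throughout, $\xi,\kappa,\eta>0$ and
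$\gamma\in(1/2,1)$ are arbitrary and fixed, and we write $T=T_0$.

\textbf{The network.} Take a triangle with $\cL=\{1,2\}$ and $\cM=\{3\}$. Let
$x_1(0)=x_2(0)=0$ and $x_3(t)=\eta$ for all $t$, so the nominal value is $0$. Let
$A$ be the event that both legitimate agents trust agent $3$ at time $T-1$. On
$A$, the update \eqref{eq:update} makes all three values at time $T$ at least
$\eta/\max\{3,\kappa\}$. Convex combinations preserve this lower bound, so
$D\ge\eta/\max\{3,\kappa\}$ on $A$. Therefore \eqref{eq:main} fails whenever
\begin{equation}\label{eq:fail}
\Prob(A)>\delta\quad\text{and}\quad\Delta(r)\le\eta/\max\{3,\kappa\}.
\end{equation}

\textbf{The size of the bound.} We will let $T\to\infty$ and choose $\lambda$ so
that $\theta\to\theta_*\in(0,1]$. Then $\lambda$ has order $T^{\gamma-1}$ and
$u=\lambda^2T/2$ has order $T^{2\gamma-1}$, so any fixed power of $T$ is
$e^{o(u)}$. For fixed $\sigma>0$, this gives
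$G(\sigma\lambda)=e^{-(\sigma^2+o(1))u}$. Also
$\xi^2T^{2\gamma-1}/2=\theta^2u$, and $\Gamma(s,y)\sim y^{s-1}e^{-y}$ as
$y\to\infty$, so $H=e^{-(\theta_*^2+o(1))u}$. Hence
\begin{equation}\label{eq:size}
\delta\,\Delta(\sigma\lambda)=e^{-(\min\{\sigma,\theta_*\}^2+o(1))u},
\end{equation}
where the left side does not depend on $\delta$.

\begin{proposition}\label{prop:false}
Fix $\delta\in(0,1/4)$. For every sufficiently large odd $T$, there are mutually
independent trust observations on the triangle that satisfy Assumption~\ref{as}
and $\theta<1$, and for which \eqref{eq:main} fails with $r=\xi\lambda$.
\end{proposition}

\begin{proof}
Let $\lambda=\xi T^{\gamma-1}+1/(2T)$. Then $\theta<1$ and $\theta\to1$, and
$\lambda\le1/2$ for large $T$. Put $\alpha_{12}(t)=\alpha_{21}(t)=1/2+\lambda$.
Let all $\alpha_{13}(t)$ and $\alpha_{23}(t)$ be independent and uniform on
$\{0,1\}$, and put $K_i=\sum_{t<T}\alpha_{i3}(t)$. For $\{i,l\}=\{1,2\}$,
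\[
\beta_{il}(T-1)-\beta_{i3}(T-1)=\xi T^\gamma+\tfrac{T+1}{2}-K_i.
\]
So agent $i$ trusts agent $3$ at time $T-1$ exactly when $K_i\ge(T+1)/2$. As $T$
is odd, this has probability $1/2$, and $\Prob(A)=1/4>\delta$. By
\eqref{eq:size}, $\Delta(\xi\lambda)\to0$, so \eqref{eq:fail} holds for large
$T$.
\end{proof}

For a numerical instance, take $\xi=1$, $\gamma=3/4$, $\kappa=3$, $\delta=1/5$,
and $T=10001$. Then $G(\xi\lambda)\le201e^{-50}$ and $H=408e^{-50}$. The
uncorrected theorem would give $D<10^{-16}\eta$ with probability at least $4/5$.
In fact $D\ge\eta/3$ with probability at least $1/4$.

The failure is not confined to $\theta$ near $1$. The next example uses
observations that are independent over time but dependent across links.

\begin{proposition}\label{prop:sharp}
Fix $\theta\in(1/2,1)$ and $\sigma>1-\theta$. For every sufficiently large $T$,
there are $\delta\in(0,1)$ and trust observations on the triangle that satisfy
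Assumption~\ref{as} with this value of $\theta$, and for which \eqref{eq:main}
fails with $r=\sigma\lambda$.
\end{proposition}

\begin{proof}
Let $\lambda=\xi T^{\gamma-1}/\theta$ and $q=(1+\lambda)/2$, so $q<1$ for large
$T$. Let $B(t)$ be independent Bernoulli variables of mean $q$. Put
$\alpha_{12}=\alpha_{21}=B$ and $\alpha_{13}=\alpha_{23}=1-B$, so that
$d-c_3=\lambda$. With $K=\sum_{t<T}B(t)$, we have
$A=\{2K-T\le\theta\lambda T\}$. This event contains $\{K=k\}$ for
$k=\lfloor(1+\theta\lambda)T/2\rfloor$.

The standard lower bound on binomial probabilities
\cite[Theorem~11.1.4]{cover} is
\[
\Prob(K=k)\ge(T+1)^{-2}e^{-Tf(k/T)},
\]
where $f(a)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$. We have $f(q)=f'(q)=0$ and
$f''(a)=1/(a(1-a))$. Both $q$ and $k/T$ tend to $1/2$, and
$q-k/T\sim(1-\theta)\lambda/2$. Taylor's theorem gives
$Tf(k/T)\sim(1-\theta)^2u$, and hence
\[
\Prob(A)\ge e^{-((1-\theta)^2+o(1))u}.
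\]
Take $\delta=\Prob(A)/2$. Since $1-\theta<\min\{\sigma,\theta\}$, relation
\eqref{eq:size} gives $\Delta(\sigma\lambda)\to0$. So \eqref{eq:fail} holds for
large $T$.
\end{proof}

Thus, for $\theta>1/2$, the rate $\rho$ in Theorem~\ref{thm} cannot be multiplied
by any constant larger than one. Taking $\sigma=\xi$ shows that the uncorrected
bound can fail for every $\theta$ with $\max\{1/2,1-\xi\}<\theta<1$. If
$\xi\le1/2$, condition (a) covers all remaining values of $\theta$. If $M=1$,
conditions (a) and (b) together cover them for every $\xi$. In these two cases,
Theorem~\ref{thm} proves the bound of \cite{aydin} for exactly those $\theta<1$
at which it follows from Assumption~\ref{as}. We do not claim this sharpness for
independent links, or when both $\xi>1/2$ and $M>1$.

\section{Conclusion}

The deviation bound of \cite{aydin} follows from a single estimate on
misclassification, because the deviation is bounded and vanishes when no error
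occurs. The bound holds throughout the original range
$T_0>(\xi/\lambda)^{1/(1-\gamma)}$ once the rate $\xi\lambda$ is replaced by
$\lambda-\xi T_0^{\gamma-1}$. With the rate $\xi\lambda$ it is false in general,
and true under either condition of Theorem~\ref{thm}.

\end{document}
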